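# High-dimensional nonparametric regression under polynomial sparsity, dependent designs and convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheung and Lee (2024) obtain selection consistency for non-additive regression under a convex loss when the number $s$ of active variables is at most about $0.4\log n/\log\log n$ and the dimension satisfies $\log D=o(n^{1/(4+s)})$. Their smoothness assumption is a bound $\omega$ on the sum of the second partial derivatives. We show that, for bounded covariates, this assumption permits $s$ as large as $n^{1-\gamma}$, for any fixed $\gamma>0$, and $\log D=o(n/s)$. If the law of the active covariates is at most $e^\tau$ times a smooth image of a product measure, a signal of order $\omega(\tau/\log n)^2+\{s\log(nD)/n\}^{1/2}$ suffices for exact selection. The loss need not be differentiable, and the design is unknown. We also bound the estimation error with constants free of $s$, $D$, $\omega$ and $\tau$. For bounded design densities and $s\le\log n$, the bound improves the usual oracle rate by a factor $s^2$. Lower bounds match the estimation rate and, when $s$ is at least of order $\log n$, the first term of the selection threshold. The match is up to constants for the weakest and the strongest dependence, and up to a factor $\log\log n$ in between.

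**MSC2020 subject classifications:** Primary 62G08; secondary 62C20.

**Keywords and phrases:** Convex loss, dependent design, metric entropy, minimax rate, variable selection.

## 1. Introduction

A non-additive regression function is usually thought to be beyond reach once it has more than about $\log n$ active variables. We show that the position of this limit is decided jointly by the total curvature of the function and the dependence among the active covariates. When both are moderate, polynomially many active variables can be selected exactly.

Early selection methods of the local polynomial type, such as those of Lafferty & Wasserman (2008) and Bertin & Lecué (2008), require a dimension $D$ of at most logarithmic order. Giordano et al. (2020) reach polynomial $D$ under a uniform design. Cheung & Lee (2024) treat general convex losses. With $s$ active variables, their main theorem assumes
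$$s^{5/2}n^{-1/(4+s)}\to0,\qquad \log D=o(n^{1/(4+s)}),\tag{1.1}$$
and their estimator has the rate $\omega(n\omega^2)^{-2/(4+s)}$, where $\omega\in[1,s^2]$ bounds the sum of the second partial derivatives.

More is known for mean regression. Comminges & Dalalyan (2012), working mainly in the white noise model, find that $s=O(\log n)$ is necessary for selection over a class in which each first derivative is bounded separately. Yang & Tokdar (2015) derive minimax estimation rates with constants depending on $s$, and use an additive structure to accommodate more variables. Bizeul & Klartag (2025) estimate Lipschitz functions under log-concave designs from subexponentially many observations, without considering selection.

We keep the smoothness assumption of Cheung & Lee and measure dependence by a parameter $\tau\in[1,\infty]$. In the simplest case, $e^\tau$ bounds the density of the active covariates. Both selection and estimation are then governed by
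$$\rho_n=\Big(\frac{\tau\wedge q}{q}\Big)^2\,\omega(n\omega^2)^{-2/(4+q)},\qquad q=s\wedge\lceil\log n\rceil,$$
together with the usual cost $s\log(nD)/n$ of the search over subsets. The rate of Cheung & Lee corresponds to the most dependent designs. Two sharp conditions follow for selection at every fixed signal strength. For bounded $\tau$ and $\omega=s^\alpha$, it is possible if and only if $s=o\{(\log n)^{2/\alpha}\}$. For bounded $\omega$, it is possible if and only if $\tau\wedge s=o(\log n)$.

Several of our tools are borrowed. The criterion adapts the truncated min–max estimator of Audibert & Catoni (2011) and the $\rho$-estimators of Baraud et al. (2017). Its penalty follows Barron & Cover (1991), and convexity is used to localise the assumptions on the loss, as in Chinot et al. (2018). Lattice counting with explicit dimension dependence appears in Kühn et al. (2016), and reduction to a few influential coordinates in Friedgut (1998) and Austin (2016). Lemma 3 uses a computation from Littlewood–Paley theory (Stein, 1970). The lower bound draws on the random tilings of Kindler et al. (2008) and on list decoding (Elias, 1991). The new technical steps are an entropy bound that is uniform over dependent designs (Lemmas 4 and 5) and a smooth construction that nearly attains it (Lemma 6).

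Section 2 sets out the problem and Section 3 defines the procedure. The main results are in Section 4. Sections 5 and 6 discuss quantile regression and tuning, and Section 7 concludes. The theorems are proved in the Appendix.

## 2. Problem setting

For a function $g$ on a unit cube, let $\|g\|_p$ be its $L_p$ norm under Lebesgue measure, and let $\nabla_ig$ and $\nabla_{i,j}g$ be its partial derivatives. Put
$$|g|_1=\sum_i\|\nabla_ig\|_\infty,\qquad |g|_2=\sum_{i,j}\|\nabla_{i,j}g\|_\infty,$$
$$\mathcal H_k=\{g\in C^2([0,1]^k):\|g\|_\infty\vee|g|_1\vee|g|_2\le1\}.$$
Let $\mathcal T(k,r,B)$ be the set of maps $T:[0,1]^r\to[0,1]^k$ whose components satisfy $T_d/B\in\mathcal H_r$. Write $\psi(u)=(-1)\vee(u\wedge1)$.

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\in[0,1]^D$. The real-valued loss $L(y,a)$ is convex in $a$, and $m(x)$ minimises $\mathbb E[L(Y,a)\mid X=x]$. There is an unknown set $\mathcal A$ of size $s\ge1$ such that $m(x)=m_{\mathcal A}(x_{\mathcal A})$.

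Since the loss will be restricted only near $m$, errors are measured in the metric
$$\mathsf d(f,f')=\big(\mathbb E[\{f(X)-f'(X)\}^2\wedge1]\big)^{1/2}.$$
The signal strength is
$$\delta=\inf\{\mathsf d(h,m):\ h\text{ is a measurable function of }x_{\mathcal S},\ |\mathcal S|\le s,\ \mathcal S\ne\mathcal A\}.$$
Cheung & Lee state no condition on signal strength, but the argument following their (S.28) uses that omitting an active variable leaves a non-vanishing error. Theorem 3 below shows that a condition of this kind is needed.

## 3. Methodology

Lemmas 2 and 5 construct finite sets $\mathcal N(k,J)$ and $\mathcal N(k,r,B,\tau,R)$ of functions on $[0,1]^k$, which we call nets. They depend only on their integer indices. We use those with $0\le J\le n$, $1\le r,B,\tau\le n$ and $1\le R\le n^2$.

A *candidate* consists of a set $\mathcal S\subset\{1,\dots,D\}$ of size $k\in[1,n]$, one of these nets $\mathcal N$, and a function
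$$f(x)=\beta_0+\sum_{d\in\mathcal S}\beta_dx_d+w\,g(x_{\mathcal S}),$$
where $g\in\mathcal N$, $w\in\{1,\dots,n^2\}$, and all the coefficients $\beta_d$ lie in $n^{-2}\mathbb Z\cap[-2n,2n]$. Its penalty is
$$\Delta(f)=\log|\mathcal N|+19k\log(nD).$$
For $n\ge3$ and each $k$, there are at most $n^6$ nets and $n^5$ values of each coefficient. Hence
$$\sum_fe^{-\Delta(f)}\le\sum_{k\ge1}D^kn^{5k+13}(nD)^{-19k}\le1.\tag{3.1}$$

For a constant $\eta>0$, two candidates are compared by
$$G(f,f')=\sum_{i=1}^n\psi\left(\eta\,\frac{L(Y_i,f(X_i))-L(Y_i,f'(X_i))}{1\vee|f(X_i)-f'(X_i)|}\right).$$
Note that $G(f,f')=-G(f',f)$. Define
$$\Upsilon(f)=\Delta(f)+\max_{f'}\{G(f,f')-\Delta(f')\}.$$
The estimator $\hat m$ is a minimiser of $\Upsilon$. Given $\lambda>0$, the selected set $\hat{\mathcal A}$ is a smallest set $\mathcal S$ among the candidates with $\Upsilon(f)\le n\lambda$. It is empty if there is no such candidate. Ties are broken by a fixed rule.

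## 4. Theory

Write $Z_t=L(Y,m(X)+t)-L(Y,m(X))$. Our assumptions are as follows.

**(A1)** For some $K\ge1$, almost surely and for all $|t|\le2$,
$$t^2/K\le\mathbb E[Z_t\mid X]\le Kt^2,\qquad \mathbb E[Z_t^2\mid X]\le Kt^2.$$

**(A2)** $m_{\mathcal A}\in C^2([0,1]^s)$, $\|m_{\mathcal A}\|_\infty\le n$ and $|m_{\mathcal A}|_2\le\omega$, where $1\le\omega\le n^2$.

**(A3)** For some $\tau\in[1,\infty]$, integers $r\ge s$ and $B\ge1$, and some $T\in\mathcal T(s,r,B)$,
$$\mathbb P(X_{\mathcal A}\in\cdot)\le e^\tau\,\mathbb P(T(U)\in\cdot),$$
where $U$ is uniform on $[0,1]^r$. If $\tau=\infty$, the condition is void and we take $r=s$ and $B=1$.

Assumption (A1) holds for the squared loss when the conditional variance is bounded, and for logistic and Poisson regression when $m$ is bounded. The bound on $|m_{\mathcal A}|_2$ is assumption (A8) of Cheung & Lee, imposed on the cube.

Any density of $X_{\mathcal A}$ bounded by $e^\tau$ satisfies (A3), with $r=s$ and $T$ the identity. Other choices of $T$ allow strong dependence with $\tau=B=1$. Examples are factor, moving average and autoregressive designs in which each covariate is a convex combination of independent uniform variables. These include the simulation design $(U_d+tU_0)/(1+t)$ of Cheung & Lee. The inactive covariates enter only through $\delta$.

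The restriction on sparsity is

**(B1)** $s\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$.

Throughout, $n\ge3\vee B$. Define
$$q=r\wedge\lceil\log n\rceil,\qquad\theta=\tau\wedge q,\qquad\mu=(n\omega^2)^{1/(4+q)},$$
$$\rho_n=\omega\Big(\frac{\theta}{q\mu}\Big)^2,\qquad\varepsilon_n^2=\rho_n^2+\frac{s\log(nD)}n.$$
Since $\mu\ge\log n/(5q)$, we always have
$$\rho_n\le25\,\omega(\theta/\log n)^2.\tag{4.1}$$
If $s\ge\gamma\log n$, then $\mu\le e^{5/\gamma}$ and the two sides of (4.1) have the same order.

**Theorem 1.** *Assume (A1)–(A3) and (B1), and take $\eta=1/(4K^2)$. There is a constant $C_0$, depending only on $B$ and $\gamma$, such that*
$$\mathbb P(\hat{\mathcal A}=\mathcal A)\ge1-e^{-n\lambda/2}\qquad\text{whenever}\qquad2C_0\varepsilon_n^2\le\lambda<\frac{\delta^2}{32K^3}.$$

With $\tau=\infty$, conditions (1.1) and $\omega\le s^2$ imply $\varepsilon_n\to0$. Theorem 1 therefore covers the range (1.1) for every design on the cube, when $\delta$ is bounded away from zero. For bounded $\tau$ and $\omega=o(\log^2n)$, it covers every $s\le n^{1-\gamma}$ with $s\log D=o(n)$.

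The next theorem needs no condition on $\delta$.

**Theorem 2.** *Under (A1)–(A3) and (B1), with the same $\eta$ and $C_0$, for every $x>0$,*
$$\mathbb P\big\{\mathsf d^2(\hat m,m)>32K^3(C_0\varepsilon_n^2+x/n)\big\}\le e^{-x}.$$
*In particular, $\mathbb E\,\mathsf d^2(\hat m,m)\le32K^3(C_0+1)\varepsilon_n^2$.*

For a bounded density and $s\le\log n$, the term $\rho_n$ is of order $s^{-2}$ times the rate of Cheung & Lee. This comparison concerns the error at a new random covariate. We do not claim the gain at a prescribed point.

For the lower bounds, let $\mathscr P$ be the class of models $Y=m(X)+\epsilon$ in which $\epsilon\sim N(0,1)$ is independent of $X$, the vector $X$ has a density bounded by $e^\tau$, and (A2) holds for some set of size $s$. Here (A1) holds for the squared loss with $K=8$, and (A3) holds with $r=s$ and $B=1$. Let $\mathscr P(\delta_0)$ be the subclass with $\delta\ge\delta_0$, and put
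$$\kappa_n=\theta\wedge\log(eq/\theta),\qquad\underline\rho_n=\rho_n/\kappa_n.$$

**Theorem 3.** *Assume (B1) and $r=s$. There is a constant $c_0>0$, depending only on $\gamma$, such that*

*(i) if $s\ge2\vee\gamma\log n$ and $\delta_0=c_0(1\wedge\underline\rho_n)$, then every selector $\tilde{\mathcal A}$ satisfies*
$$\sup_{\mathscr P(\delta_0)}\mathbb P(\tilde{\mathcal A}\ne\mathcal A)\ge1-\frac1{D-s+1}-\frac1n;$$

*(ii) every estimator $\tilde m$ satisfies*
$$\sup_{\mathscr P}\mathbb E\,\mathsf d^2(\tilde m,m)\ge c_0\Big[1\wedge\Big\{\underline\rho_n^2+\frac{s\log(nD)}n\Big\}\Big].$$

*For $\tau=1$, both bounds hold even if $X$ is known to be uniform.*

The factor $\kappa_n$ is bounded when $\tau=O(1)$ or $q=O(\tau)$, and it is always $O(\log\log n)$. When it is bounded, the minimax risk has exactly the order $1\wedge\varepsilon_n^2$. If in addition $s\ge\gamma\log n$, $\rho_n\to0$ and $s\log(nD)=O(n\rho_n^2)$, then the smallest signal that permits selection has exactly the order $\omega(\theta/\log n)^2$.

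Call selection *feasible* if, for every fixed $\delta_0>0$, some selector is consistent uniformly over $\mathscr P(\delta_0)$.

**Corollary 1.** *Assume (B1), $D>s$ and $s\log D=o(n)$.*

*(i) If $\tau=O(1)$ and $\omega=s^\alpha$ for a fixed $\alpha\in(0,2]$, then selection is feasible if and only if $s=o\{(\log n)^{2/\alpha}\}$.*

*(ii) If $\omega=O(1)$, then selection is feasible if and only if $\tau\wedge s=o(\log n)$.*

*Proof.* Either condition gives $\varepsilon_n\to0$ by (4.1), and Theorem 1 applies with $\lambda=\varepsilon_n$. Suppose that the condition fails. After decreasing $\gamma$, there is a subsequence along which $s\ge\gamma\log n$, $\kappa_n$ is bounded and $\rho_n$ is bounded away from zero. Theorem 3(i) applies along it. ∎

**Remark 1.** Give infinite bandwidths to the variables outside $\hat{\mathcal A}$, and run any local linear procedure on the remaining ones. With probability at least $1-e^{-n\lambda/2}$, the bandwidths and the fit equal those of the oracle. The bandwidth orders and the normal limit in Theorems 1 and 2 of Cheung & Lee thus carry over to our range of $D$ whenever they hold for the oracle.

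**Remark 2.** If $s$ is much larger than $\omega/\delta$, then (A2) forces most active variables to act almost linearly. Which ones do so is unknown, and interactions of every order are allowed. The range of $m$ then typically grows with $s$, so this regime is most relevant to location losses.

## 5. Quantile regression

For the check loss of any order, $|Z_t|\le|t|$ and
$$\mathbb E[Z_t\mid X]=\int_0^t\{F_Y(m(X)+u\mid X)-F_Y(m(X)\mid X)\}\,du,$$
where $F_Y$ is the conditional distribution function of $Y$. So (A1) holds if the conditional density is uniformly bounded above, and uniformly bounded away from zero within a fixed distance of $m(X)$. Theorems 1 and 2 then apply without any moment condition on $Y$. By comparison, the local linear theory of Cheung & Lee requires $s=O(1)$ for this loss. Theorem 3 applies directly to median regression.

## 6. Choice of tuning parameters

The estimator $\hat m$ needs only an upper bound on $K$. It adapts to $s$, $\omega$, $\tau$, $r$, $B$ and $T$. The selector also needs $\lambda$, and any value in the interval of Theorem 1 will do. For example, $\lambda=1/\log n$ is eventually admissible if $\delta$ is bounded away from zero, $\omega\theta^2=o\{(\log n)^{3/2}\}$ and $s\log(nD)=o(n/\log n)$.

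## 7. Conclusion

Under a bound on total curvature and moderate dependence, exact selection remains possible for general convex losses at every polynomial sparsity level below $n$. Three limitations should be noted. The procedure is an exhaustive search and is not meant for computation. The factor $\kappa_n$ separates the bounds for intermediate $\tau$. Finally, we do not claim that Theorem 1 has the optimal signal strength when $s=o(\log n)$ or when $s\log(nD)/n$ dominates $\rho_n^2$. For fixed $s$, tests of the kind used by Comminges & Dalalyan can detect weaker signals.

## Appendix A: Proof of Theorems 1, 2 and 3

### A.1. Preliminary lemmas

In this subsection, $C$ denotes an absolute constant that may change from line to line. Lemma 1 reduces the upper bounds to finding one good candidate. Lemma 2 supplies the nets for arbitrary designs, and Lemmas 3–5 supply those for finite $\tau$. Lemma 6 is used for the lower bounds.

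We use repeatedly that a ball of radius $\varrho$ in a $k$-dimensional normed space has an $\epsilon$-net of at most $(1+2\varrho/\epsilon)^k$ points.

Let $\Phi_k(x)=(1+x/k)^k$ for $x\ge0$. This function is convex in $x$ and increasing in $k$, and
$$\Phi_k(x+y)\le e^y\Phi_k(x),\qquad\Phi_k(3x)\ge2^{k\wedge x}\Phi_k(x).\tag{S.1}$$
The second inequality follows from $(1+3u)/(1+u)\ge1+(u\wedge1)\ge2^{u\wedge1}$.

**Lemma 1.** *Assume (A1), and let $\eta=1/(4K^2)$ and $c_K=1/(16K^3)$. Fix a candidate $f_0$ and $x>0$, and put $\Gamma=\Delta(f_0)+2n\mathsf d^2(f_0,m)+x$. With probability at least $1-e^{-x}$,*
$$\Upsilon(f_0)\le\Gamma\qquad\text{and}\qquad\Upsilon(f)\ge c_Kn\,\mathsf d^2(f,m)-\Gamma\quad\text{for all }f.$$

*Proof.* Condition on $X$ and suppress it from the notation. Let
$$\xi=\frac{L(Y,f)-L(Y,f_0)}{1\vee|f-f_0|},\qquad u=f_0-m,\qquad t=u+\psi(f-f_0).$$
Convexity gives $\xi\ge L(Y,f_0+\psi(f-f_0))-L(Y,f_0)=Z_t-Z_u$.

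Suppose that $|u|\le1$, so that $|t|\le2$. The function $\psi$ is nondecreasing and $e^{-\psi(z)}\le1-z+z^2$ for all $z$. By (A1),
$$\mathbb E[e^{-\psi(\eta\xi)}\mid X]\le1-\eta(t^2/K-Ku^2)+2\eta^2K(t^2+u^2)\le1-2c_Kt^2+u^2.$$
Also $\psi(f-m)^2\le(|t|+2|u|)^2\le2t^2+8u^2$. Therefore
$$\mathbb E[e^{-\psi(\eta\xi)}\mid X]\le1-c_K\psi(f-m)^2+2\psi(u)^2.$$
This also holds for $|u|>1$, since the right side then exceeds $e$.

Independence, Markov's inequality and (3.1) now show that, with probability at least $1-e^{-x}$,
$$G(f,f_0)\ge c_Kn\mathsf d^2(f,m)-2n\mathsf d^2(f_0,m)-\Delta(f)-x\quad\text{for all }f.$$
The first claim follows by antisymmetry of $G$. The second follows by taking $f'=f_0$ in the definition of $\Upsilon(f)$. ∎

The next lemma is the argument of Kolmogorov & Tikhomirov (1959), with the dimension tracked.

**Lemma 2.** *For $k\ge1$ and $J\ge0$, there is a set $\mathcal N(k,J)$ that approximates each $g\in\mathcal H_k$ uniformly within $4^{-J}$. It satisfies $\log|\mathcal N(k,J)|\le13k2^{Jk}$, and $\mathcal N(k,0)=\{0\}$.*

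*Proof.* We construct inductively approximants $g_J$ that are affine on each dyadic cube of side $2^{-J}$, starting from $g_0=0$. On such a cube, the first-order Taylor polynomial $P$ of $g$ at the centre has error at most $4^{-J}/8$. So $P-g_{J-1}$ is affine there, with supremum norm at most $5\cdot4^{-J}$. It is within $4^{-J}/2$ of one of $21^{k+1}$ fixed affine functions, which we add to $g_{J-1}$. The logarithm of the number of outcomes is at most $\sum_{j=1}^J2^{jk}(k+1)\log21\le13k2^{Jk}$. ∎

For positive weights $a=(a_1,\dots,a_k)$ and a vector field $h=(h_1,\dots,h_k)$ on $[0,1]^k$, write $\|h\|_{a,p}=(\sum_i\|h_i\|_p^2/a_i)^{1/2}$.

**Lemma 3.** *Let $\sum_ia_i\le1$ and $R,\tau\in[1,\infty)$. There are a linear space $\mathcal V$ of dimension at most $\Phi_k(7R)$ and linear operators $\mathsf M,\mathsf E$, from square integrable vector fields to functions, such that*
$$\|\mathsf Mh\|_p\le2\sqrt{p\tau}\,R^{-1}\|h\|_{a,p}\quad(2\le p<\infty),\qquad\|\mathsf Eh\|_2\le e^{-\tau}R^{-1}\|h\|_{a,2},$$
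*and $g-\mathsf M\nabla g-\mathsf E\nabla g\in\mathcal V$ for every $g\in C^1([0,1]^k)$.*

*Proof.* Let $e_j$, $j\in\mathbb N_0^k$, be the orthonormal cosine basis, and put $\nu_j=\pi^2\sum_ij_i^2/a_i$. The Neumann heat semigroup with generator $\sum_ia_i^{-1}\nabla_{i,i}$ is given by $P_ue_j=e^{-u\nu_j}e_j$. It has a smooth positive kernel for $u>0$ and contracts every $L_p$. Set $t=\tau/R^2$ and $\mathcal V=\operatorname{span}\{e_j:\nu_j\le R^2\}$.

*Dimension.* If $\nu_j\le R^2$, then $\sum_ij_i/(Ra_i)\le R$. Hence
$$\dim\mathcal V\le e^R\prod_i(1-e^{-1/(Ra_i)})^{-1}\le e^R\prod_i(1+Ra_i)\le e^{2R}.$$
For $R\le k$ this is at most $\Phi_k(7R)$, because $e^{2u}\le1+7u$ on $[0,1]$. By Cauchy–Schwarz, $\nu_j\le R^2$ also implies $\sum_ij_i\le R$. For $R\ge k$ this gives
$$\dim\mathcal V\le\binom{k+\lfloor R\rfloor}k\le\{e(1+R/k)\}^k\le\Phi_k(7R).$$

*The operator $\mathsf E$.* Integration by parts and Bessel's inequality give $\sum_j\nu_j\langle g,e_j\rangle^2\le\|\nabla g\|_{a,2}^2$. So the component of $P_tg$ orthogonal to $\mathcal V$ has norm at most $e^{-\tau}R^{-1}\|\nabla g\|_{a,2}$. This component is a bounded linear function of $\nabla g$. Extend it to all fields by continuity and orthogonal projection, and call the extension $\mathsf E$.

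*The operator $\mathsf M$.* Define $\mathsf M$ by duality:
$$\langle\mathsf Mh,\phi\rangle=\int_0^t\sum_ia_i^{-1}\langle h_i,\nabla_iP_u\phi\rangle\,du.$$
To bound the right side, let $p'=p/(p-1)$, take $\phi\ge0$ with $\|\phi\|_{p'}=1$, and put $\phi_u=P_u\phi$. Then
$$-\frac d{du}\int\phi_u^{p'}=p'(p'-1)I(u),\qquad I(u)=\int\phi_u^{p'-2}\sum_ia_i^{-1}(\nabla_i\phi_u)^2.$$
Thus $\int_0^tI(u)\,du\le1/\{p'(p'-1)\}\le p$. The Cauchy–Schwarz, Hölder and Minkowski inequalities give
$$\langle\mathsf Mh,\phi\rangle^2\le p\int_0^t\!\!\int\phi_u^{2-p'}\sum_i\frac{h_i^2}{a_i}\le pt\Big\|\sum_i\frac{h_i^2}{a_i}\Big\|_{p/2}\le pt\|h\|_{a,p}^2.$$
Splitting a general $\phi$ into positive and negative parts shows that $\mathsf M$ is well defined and obeys the stated bound.

Finally, integration by parts gives $\mathsf M\nabla g=g-P_tg$. So $g-\mathsf M\nabla g-\mathsf E\nabla g$ is the projection of $P_tg$ on $\mathcal V$. ∎

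For $1\le\tau<\infty$, define the norm
$$\|h\|_{(\tau)}=\sup\Big\{\Big(\int h^2\phi\Big)^{1/2}:0\le\phi\le e^\tau,\ \int\phi=1\Big\}.$$
Jensen's inequality and the bound on $\phi$ give
$$\|h\|_{(\tau)}\le e^{1/2}\|h\|_{2\tau},\qquad\|h\|_{(\tau)}\le e^{\tau/2}\|h\|_2.\tag{S.2}$$
The first bound suits $\mathsf M$ and the second suits $\mathsf E$. This is why the density bound $e^\tau$ costs only a power of $\tau$.

For $g\in\mathcal H_r$, let $g^I$ be obtained by integrating out the coordinates not in $I$. Then $g^I\in\mathcal H_{|I|}$. If $I$ contains $k$ indices with the largest values of $\|\nabla_ig\|_\infty$, then $\sum_{i\notin I}\|\nabla_ig\|_\infty^2\le1/k$. The bounded differences inequality, applied conditionally on the coordinates in $I$, gives $\operatorname{vol}\{|g-g^I|>u\}\le2e^{-2ku^2}$. By (S.2),
$$\|g-g^I\|_{(\tau)}\le C\sqrt{\tau/k}.\tag{S.3}$$

**Lemma 4.** *For positive integers $r,R,\tau$, the class $\mathcal H_r$ can be partitioned into at most $\exp\{C\log(er)\Phi_r(21R)\}$ sets of $\|\cdot\|_{(\tau)}$-diameter at most $C\tau^2/R^2$.*

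*Proof.* Let $k=r\wedge R^4$. By (S.3), at the cost of an error $C\sqrt\tau/R^2$ and at most $r^k$ choices of $I$, we may suppose that $g\in\mathcal H_k$. Define
$$w_{ij}=\frac{\lfloor k^2\|\nabla_{i,j}g\|_\infty+k\|\nabla_ig\|_\infty\rfloor+1}{3k^2},\qquad w_i=\sum_jw_{ij}.$$
Then $\sum_iw_i\le1$, $\|\nabla_{i,j}g\|_\infty\le3w_{ij}$ and $\|\nabla_ig\|_\infty\le3w_i$. There are at most $\binom{3k^2}{k^2}\le8^{k^2}$ such arrays. Fix one.

Let $S\ge1$. Apply Lemma 3, with $S$ in place of $R$, to $\nabla_ig$ with the weights $a=(w_{ij}/w_i)_j$. Since $\|\nabla\nabla_ig\|_{a,p}\le3w_i$ for all $p$, we obtain
$$\nabla_ig=v_i+h_i+h_i',\qquad v_i\in\mathcal V_i,\quad\|h_i\|_{2\tau}\le\frac{C\tau w_i}S,\quad\|h_i'\|_2\le\frac{3e^{-\tau}w_i}S.$$
With the weights $w=(w_i)$, it follows that $\|h\|_{w,2\tau}\le C\tau/S$ and $\|h'\|_{w,2}\le3e^{-\tau}/S$.

Now apply Lemma 3 to $g$, with $S$ and the weights $w$. This gives
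$$g=v_0+(\mathsf M+\mathsf E)v+\mathsf Mh+\{\mathsf Eh+(\mathsf M+\mathsf E)h'\},\qquad v_0\in\mathcal V_0.$$
The first two terms lie in a space $\mathcal W_S$ of dimension at most $(k+1)\Phi_k(7S)$, which depends on $g$ only through the array. The third has $L_{2\tau}$ norm at most $C\tau^2/S^2$. The term in braces has $L_2$ norm at most $C\tau e^{-\tau}/S^2$. By (S.2), $g$ is within $C\tau^2/S^2$ of $\mathcal W_S$ in $\|\cdot\|_{(\tau)}$.

We pass to a covering as in Lorentz (1966). Let $2^J\le R<2^{J+1}$, let $g_j\in\mathcal W_{2^j}$ be the approximants just found, and put $g_{-1}=0$. The increment $g_j-g_{j-1}$ has norm at most $C\tau^24^{-j}$ and lies in a fixed space of dimension at most $2(k+1)\Phi_k(7\cdot2^j)$. Discretise it to accuracy $\tau^24^{-J}2^{j-J}$, for $0\le j\le J$. The total error is at most $C\tau^2/R^2$.

Convexity gives $\Phi_k(7\cdot2^j)\le1+2^{j-J}\Phi_k(7R)$, and $\Phi_k(7R)\ge2^J$. So the logarithm of the number of outcomes is at most
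$$Ck\sum_{j=0}^J(1+J-j)\Phi_k(7\cdot2^j)\le Ck\Phi_r(7R).$$

Including the choices of $I$ and of the array, the logarithmic count is at most $k\log r+k^2\log8+Ck\Phi_r(7R)$. Since $k\le(r\wedge R)^4$, the second inequality in (S.1) completes the proof. ∎

The next lemma removes the need to know $T$.

**Lemma 5.** *For positive integers $k,r,B,\tau,R$, there is a set $\mathcal N=\mathcal N(k,r,B,\tau,R)\subset\mathcal H_k$ with*
$$\log|\mathcal N|\le Ck\log(er)\Phi_r(21R)$$
*and the following property. For all $g\in\mathcal H_k$ and $T\in\mathcal T(k,r,B)$, some $g'\in\mathcal N$ satisfies $\|(g-g')\circ T\|_{(\tau)}\le CB^2\tau^2/R^2$.*

*Proof.* By the chain rule, $|g\circ T|_1\le B$ and $|g\circ T|_2\le B^2+B$. Hence the $k+1$ functions
$$g\circ T/(2B^2),\quad T_1/B,\ \dots,\ T_k/B$$
belong to $\mathcal H_r$. Classify the pairs $(g,T)$ according to the cells of Lemma 4 that contain these functions. Choose one pair $(g',T')$ from each nonempty class, and let $\mathcal N$ consist of the chosen $g'$. If $(g,T)$ is in the class of $(g',T')$, then
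$$\|(g-g')\circ T\|_{(\tau)}\le\|g\circ T-g'\circ T'\|_{(\tau)}+\sum_d\|\nabla_dg'\|_\infty\|T_d'-T_d\|_{(\tau)}\le CB^2\tau^2/R^2.$$
∎

The last lemma constructs many disjoint bumps with small derivatives, whose plateaus together carry a fixed share of the design.

**Lemma 6.** *Let $k\ge1$ be an integer, $M\ge1$ and $1\le\theta\le k$. Put*
$$V=(kM/\theta)^2\{\theta\wedge\log(ek/\theta)\}.$$
*There are a law $Q$ on $[0,1]^k$ with density in $[1/2,e^\theta]$, finitely many disjoint closed sets $\mathcal E_\ell$, and smooth functions $b_\ell:[0,1]^k\to[0,1]$ vanishing outside $\mathcal E_\ell$, such that*
$$Q(\mathcal E_\ell)\le M^{-k},\qquad Q(\max_\ell b_\ell=1)\ge1/22,$$
*and $b=\sum_\ell\sigma_\ell b_\ell$ satisfies $|b|_1+|b|_2\le CV$ whenever all $|\sigma_\ell|\le1$. For $\theta=1$, the law $Q$ may be taken to be uniform.*

*Proof.* Let $\Lambda=16e^3M$, and define
$$\varphi(u)=(1+\Lambda^2\sin^2\pi u)^{1/2},\qquad\Psi(x)=\sum_{i=1}^k\varphi(x_i),\qquad F(t)=\operatorname{vol}\{\Psi\le t\},$$
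where volumes are taken in $[0,1]^k$. We have $|\varphi'|\le\pi\Lambda$ and $|\varphi''|\le2\pi^2\Lambda^2$.

*Choice of level.* Since $\varphi(u)\ge2\Lambda\operatorname{dist}(u,\mathbb Z)$, we have $\int_0^1e^{-\varphi/4}\le4/\Lambda$, and so $F(t)\le e^{t/4}(4/\Lambda)^k$. Since $\varphi\le2$ within $1/(2\Lambda)$ of $\mathbb Z$, we have $F(2k)\ge\Lambda^{-k}$.

Let $t_*$ maximise $e^{-t/2}F(t)$, and put $p=F(t_*)$. Then $e^{t_*/2}\le p(e\Lambda)^k$ and $p^2\le e^{t_*/2}(4/\Lambda)^{2k}$. Therefore
$$p\le(16e/\Lambda)^k,\qquad F(t_*+y)\le pe^{y/2}\quad(y\ge0).\tag{S.4}$$

Draw $N=\lceil e^{-\theta}/(4p)\rceil$ independent uniform centres $z_\ell$, and put $u_\ell(x)=t_*-\Psi(x-z_\ell)$. By periodicity, $F(t_*+y)$ equals both $\operatorname{vol}\{u_\ell\ge-y\}$ and $\mathbb P\{u_\ell(x)\ge-y\}$ for each $x$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We give one construction for each term of the minimum in $V$.

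*First construction.* Put
$$W_\ell=e^{u_\ell+\theta+1},\qquad S_\ell=1+\sum_{\ell'\ne\ell}W_{\ell'},\qquad b_\ell=\chi\{\theta^{-1}\log(W_\ell/S_\ell)\}.$$
The sets $\mathcal E_\ell=\{W_\ell\ge S_\ell\}$ are disjoint, and $\mathcal E_\ell\subset\{u_\ell\ge-2\theta\}$. We have $|\nabla_iS_\ell|\le C\Lambda S_\ell$ and $|\nabla_{i,j}S_\ell|\le C\Lambda^2S_\ell$. Hence
$$|\nabla_ib_\ell|\le C\Lambda/\theta,\qquad|\nabla_{i,j}b_\ell|\le C\Lambda^2/\theta.$$

Fix $x$. By (S.4),
$$\mathbb E(1\wedge W_\ell)\le\int_0^1pe^{(\theta+1)/2}y^{-1/2}\,dy\le2pe^\theta,$$
so $\mathbb P(S_\ell>2)\le2(N-1)pe^\theta\le1/2$. The independent events $\{u_\ell\ge0\}$ and $\{S_\ell\le2\}$ together imply $b_\ell=1$. Thus $\mathbb P\{b_\ell(x)=1\}\ge p/2$.

*Second construction.* Put $H=k\log(128e^2k/\theta)$ and $J=\lceil4H/\theta\rceil$. Then $J\ge3$ and $\log J\le C\log(ek/\theta)$. Call $\ell$ *crowded* if some point of $\{u_\ell>-\theta\}$ lies in at least $J$ other sets $\{u_{\ell'}>-\theta\}$.

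Divide the cube into subcubes of side $1/\lceil2\pi\Lambda k/\theta\rceil\ge\theta/(8\Lambda k)$. On each of them, every $u_{\ell'}$ varies by at most $\theta/2$. The subcubes meeting $\{u_\ell>-\theta\}$ have total volume at most $pe^\theta$, so by (S.4) there are at most $e^H$ of them. A union bound over their midpoints gives
$$\mathbb P(\ell\text{ is crowded}\mid z_\ell)\le e^H\{(N-1)pe^{3\theta/4}\}^J\le1/4.$$

Delete all crowded indices. Each point then has $u_\ell>-\theta$ for at most $J$ remaining indices. For the remaining indices, put $\beta=2\theta^{-1}\log J$ and
$$W_\ell=e^{\beta(u_\ell+\theta)},\qquad S_\ell=J+\sum_{\ell'\ne\ell}\chi(\log W_{\ell'})W_{\ell'},\qquad b_\ell=\chi\Big\{\frac{\log(W_\ell/S_\ell)}{\log J}\Big\}.$$
On $\mathcal E_\ell=\{W_\ell\ge S_\ell\}$ we have $\chi(\log W_\ell)=1$. So these sets are again disjoint, and $\mathcal E_\ell\subset\{u_\ell\ge-\theta\}$.

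The first two derivatives of $y\mapsto\chi(y)e^y$ are bounded by $C\{\chi(y)e^y+\mathbf 1(y>0)\}$. With the bound $J$ on overlaps, this gives
$$|\nabla_iS_\ell|\le C\beta\Lambda S_\ell,\qquad|\nabla_{i,j}S_\ell|\le C\Lambda^2\{\beta^2+\beta\mathbf 1(i=j)\}S_\ell.$$
Consequently
$$|\nabla_ib_\ell|\le C\Lambda/\theta,\qquad|\nabla_{i,j}b_\ell|\le C\Lambda^2\{\theta^{-2}\log J+\theta^{-1}\mathbf 1(i=j)\}.$$

Fix $x$. We have $b_\ell(x)=1$ if $u_\ell(x)\ge0$, the index $\ell$ is not crowded, and $u_{\ell'}(x)\le-\theta$ for all $\ell'\ne\ell$. Given $z_\ell$, each of the last two conditions fails with probability at most $1/4$. So again $\mathbb P\{b_\ell(x)=1\}\ge p/2$, where $b_\ell=0$ for a deleted index.

*The design.* In either construction, at most one $b_\ell$ has a nonzero derivative at any point. Summing the derivative bounds for the better construction gives $|b|_1+|b|_2\le CV$.

The plateau $\{\max_\ell b_\ell=1\}$ has expected volume at least $Np/2\ge e^{-\theta}/8$. Fix centres for which its volume is at least $e^{-\theta}/8$. Take a set $\Omega$ of volume $e^{-\theta}$ that either contains the plateau or is contained in it. Let $Q$ be the average of the uniform laws on the cube and on $\Omega$. Its density lies in $[1/2,e^\theta]$, the plateau has mass at least $1/16$, and
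$$Q(\mathcal E_\ell)\le pe^{2\theta}\le M^{-k}.$$
For $\theta=1$, the uniform law already gives the plateau mass at least $1/(8e)>1/22$. ∎

### A.2. Proof of Theorem 1

Constants may now depend on $B$ and $\gamma$. We first find a candidate $f_0$ with $\mathcal S=\mathcal A$ and
$$\Delta(f_0)+2n\mathsf d^2(f_0,m)\le C_0n\varepsilon_n^2.\tag{S.5}$$

Subtract from $m_{\mathcal A}$ the affine function that agrees with it at the origin and at the $s$ unit vectors. Write the remainder as $\lceil\omega\rceil g$. Then $g(0)=0$, and each $\nabla_dg$ has a zero by Rolle's theorem. Hence $\|g\|_\infty\le|g|_1\le|g|_2\le1$, that is, $g\in\mathcal H_s$.

The affine coefficients lie in $[-2n,2n]$, and rounding them to the grid costs at most $2/n$ uniformly. So (S.5) follows once we find an admissible net $\mathcal N$ and $g'\in\mathcal N$ with
$$\log|\mathcal N|\le Cn\rho_n^2,\qquad\omega^2\,\mathbb E(g-g')^2(X_{\mathcal A})\le C\rho_n^2.\tag{S.6}$$
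We use the facts that $n\rho_n^2=\theta^4\mu^q/q^4$, that $e^{1/6}\le\mu\le n$, and that $\mu\le e^5$ if $q=\lceil\log n\rceil$.

*Case $\tau\ge q$.* Put $\mu_s=(n\omega^2)^{1/(4+s)}$. Either $q\ge s$ or $q=\lceil\log n\rceil$, so $\mu\le e^5\mu_s$. Take $\mathcal N=\mathcal N(s,J)$, with $J$ the largest integer such that $2^J\le1\vee(\mu_s/2)$. By Lemma 2, the uniform error is at most $16\mu_s^{-2}$, and
$$\log|\mathcal N|\le13s2^{-s}\mu_s^s\le13n\omega^2\mu_s^{-4}.$$
Since $\rho_n=\omega\mu^{-2}$ in this case, (S.6) holds.

*Case $\tau<q$.* Rounding up, we may suppose that $\tau\le q$ is an integer. This changes $\rho_n$ by a factor of at most $4$. By (A3), the law of $X_{\mathcal A}$ has a density at most $e^\tau$ with respect to that of $T(U)$. Composing this density with $T$ shows that
$$\mathbb Eh^2(X_{\mathcal A})\le\|h\circ T\|_{(\tau)}^2$$
for every bounded measurable $h$.

Take $\mathcal N=\mathcal N(s,r\wedge n,B,\tau,R)$ with $R=\lceil cq\mu\rceil$, where $c=c(\gamma)\in(0,1)$ is small. If $r\le n$, the second bound in (S.6) follows from Lemma 5.

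If $r>n$, choose a set $I$ of $n$ coordinates that contains, for each $d$, the $\lfloor n/s\rfloor$ indices with the largest $\|\nabla_iT_d\|_\infty$. Then $T^I\in\mathcal T(s,n,B)$. By (S.3) and (B1), every $h\in\mathcal H_s$ satisfies
$$\|h\circ T-h\circ T^I\|_{(\tau)}\le C\sqrt\tau\,n^{-\gamma/2}\le C\rho_n/\omega.$$
Applying Lemma 5 to $T^I$ gives the second bound in (S.6) again.

It remains to bound $|\mathcal N|$. If $r=q$, take $c$ so small that $e^{-1/6}+21c\le0.9$. By Lemma 5 and (S.1),
$$\log|\mathcal N|\le Cq^2(1+21c\mu)^q\le Cq^2(0.9\mu)^q\le C\mu^q/q^4\le Cn\rho_n^2.$$
If $r>q$, then $q=\lceil\log n\rceil$ and $\mu\le e^5$. For small $c$,
$$\log|\mathcal N|\le Cs\log(en)e^{21R}\le Cn^{1-\gamma/2}\log n\le Cn/\log^4n\le Cn\rho_n^2.$$
This proves (S.6), and hence (S.5).

Now apply Lemma 1 with $x=n\lambda/2$, so that $\Gamma\le n\lambda$. On the event of that lemma, $\Upsilon(f_0)\le n\lambda$, and therefore $1\le|\hat{\mathcal A}|\le s$. The candidate $f$ that defines $\hat{\mathcal A}$ satisfies
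$$\mathsf d^2(f,m)\le2\lambda/c_K=32K^3\lambda<\delta^2.$$
By the definition of $\delta$, this forces $\hat{\mathcal A}=\mathcal A$. ∎

### A.3. Proof of Theorem 2

Take $f_0$ as in (S.5). On the event of Lemma 1,
$$c_Kn\mathsf d^2(\hat m,m)-\Gamma\le\Upsilon(\hat m)\le\Upsilon(f_0)\le\Gamma,$$
and $\Gamma\le C_0n\varepsilon_n^2+x$. This is the tail bound. Integrating it and using $\varepsilon_n^2\ge1/n$ gives the bound in expectation. ∎

### A.4. Proof of Theorem 3

Constants may now depend on $\gamma$. Whenever Lemma 6 is used, the first $k$ covariates have the law $Q$, and the others are independent uniform variables.

*Part (i).* Apply Lemma 6 with $k=q\wedge(s-1)$, with $M=n^{3/k}$, and with $\theta\wedge k$ in place of $\theta$. Since $k\ge\frac12\gamma\log n$, we have $M\le e^{6/\gamma}$. Hence $V\le C(q/\theta)^2\kappa_n$ and $\omega/V\ge\underline\rho_n/C$.

Draw $d^*$ uniformly from $\{s,\dots,D\}$, and draw independent uniform phases $\alpha_\ell\in[0,1]$. Let
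$$m(x)=6a\sum_{d<s}x_d+a\sum_\ell b_\ell(x_1,\dots,x_k)\cos\{2\pi(x_{d^*}+\alpha_\ell)\},\qquad a=c\,(1\wedge\omega/V).$$
Expanding the cosine and using Lemma 6 gives $|m|_2\le CaV$. For a small $c\le1/6$, (A2) holds with $\mathcal A=\{1,\dots,s-1,d^*\}$.

We next bound $\delta$. Any competitor $h$ in its definition ignores some coordinate $d\in\mathcal A$. If $X'$ has the law of $X$ and differs from it only in that coordinate, the triangle inequality gives
$$4\,\mathsf d^2(h,m)\ge\mathbb E\,\psi\{m(X)-m(X')\}^2.\tag{S.7}$$
For $d=d^*$, resample that coordinate independently. The plateau alone contributes at least $a^2/22$ to the right side.

For $d<s$, first use (S.7) under the uniform law, again with independent resampling. With probability $1/4$, the coordinate moves by at least $1/2$, and $m$ then moves by at least $3a-2a=a$. As the design density is at least $1/2$, we obtain $\mathsf d^2(h,m)\ge a^2/32$. In both cases $\mathsf d(h,m)\ge a/10$, so these models belong to $\mathscr P(\delta_0)$ for a small $c_0$.

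The probability that two observations fall in the same $\mathcal E_\ell$ is at most $n^2\sum_\ell Q(\mathcal E_\ell)^2\le1/n$. Outside this event, different observations involve different phases. Given the design points, the law of the responses then does not depend on $d^*$. The design is also independent of $d^*$. So any selector is correct with prior probability at most $1/(D-s+1)+1/n$.

*Part (ii).* We use the methods of Assouad and Fano; see Tsybakov (2009, Chapter 2). Apply Lemma 6 with $k=q$ and $M=\mu$, so that $\omega/V=\underline\rho_n\le\omega\mu^{-2}$. Let
$$m_\sigma=a\sum_\ell\sigma_\ell b_\ell,\qquad\sigma_\ell=\pm1,\qquad a=c\,(1\wedge\underline\rho_n).$$
For a small $c\le1/2$, these functions satisfy (A2). Changing one sign gives a Kullback–Leibler divergence of at most $2na^2\mu^{-q}\le2c^2\le1/2$. By Pinsker's inequality, under uniformly random signs, every guess of $\sigma_\ell$ is wrong with probability at least $1/4$.

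At a point with $b_\ell(x)=1$, a wrong sign of $\tilde m(x)$ costs at least $a^2$. Integrating over the plateau shows that the minimax risk is at least $a^2/88$.

It remains to obtain the term $s\log(nD)/n$. Since $\kappa_n\le\theta$, we have $n\underline\rho_n^2\ge\mu^q/q^4$. Here $\mu^q\ge n^{1/5}$ if $q=s$, and $\mu^q\ge e^{-20}n$ otherwise. By (B1), it follows that $s\log n\le Cn\underline\rho_n^2$. This settles the case $D<n^5$.

Let $D\ge n^5$, and take the uniform design. A random $s$-subset of $\{1,\dots,D\}$ meets a fixed one in more than $s/2$ points with probability at most $2^s(s/D)^{s/2}$. Greedy selection therefore gives a family $\mathcal C$ of $s$-subsets, with pairwise intersections of size at most $s/2$, such that
$$|\mathcal C|\ge(D/4s)^{s/2}\ge D^{s/4}>3.$$
For $\mathcal S\in\mathcal C$, put $m_{\mathcal S}(x)=a\sum_{d\in\mathcal S}(x_d-1/2)$, where now $a^2s=1\wedge(s\log D/n)$. These functions satisfy (A2).

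The difference $W$ of any two of them has $a^2s/12\le\mathbb EW^2\le1/6$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. Since $w^2\wedge1\ge w^2-w^4/4$, their squared $\mathsf d$-distance is at least $a^2s/14$. The divergence of each model from the model $m=0$ is $na^2s/24\le\frac16\log|\mathcal C|$. By Fano's inequality, any guess of $\mathcal S$ is wrong with average probability at least
$$1-\frac16-\frac{\log2}{\log|\mathcal C|}\ge\frac13.$$
The minimax risk is therefore at least a constant multiple of $1\wedge\{s\log(nD)/n\}$. Taking the larger of the two lower bounds proves (ii).

For $\tau=1$, all the designs above may be taken to be uniform. ∎
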